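# A Łojasiewicz–Simon theorem and sharp rates for inertial dynamics driven by potential and nonpotential monotone operators

Claude

*Autonomous unpublished manuscript*

## Abstract

In a real Hilbert space, we study the inertial system with implicit Newton-like damping that Adly, Attouch and Vo introduced to find a zero of the sum of a convex gradient and a cocoercive operator. Under their condition on the parameters, trajectories converge weakly and have square integrable velocity. Under the same condition we prove two theorems, each with local hypotheses at the weak limit.

The first is a Łojasiewicz–Simon theorem that needs no potential. If the governing maximally monotone operator has an analytic resolvent and a Fredholm linearization, the trajectory converges strongly and has finite length. Its velocity and residual are then $O(t^{-1-\eta})$ for some $\eta>0$. Analyticity can be replaced by smoothness together with a Hölder error bound.

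The second theorem allows any proper convex lower semicontinuous potential. It assumes an error bound with exponent $\alpha\in(0,1)$ and, for the nonpotential term alone, a Taylor expansion of order $k\ge2$ with sectorial linear part. We find the optimal convergence exponent for every pair $(\alpha,k)$. For $k\ge1/\alpha$ it equals $\alpha/(1-\alpha)$, twice the exponent known for general monotone operators.

Both theorems have versions for an inertial splitting algorithm and for a class of first-order flows. The first applies to monotone analytic convection–diffusion–reaction systems on the torus in dimension at most three.

## 1 Introduction

Much of the asymptotic theory of gradient systems rests on one inequality. Łojasiewicz [18] showed that, near a critical point, the variation of a real analytic function is dominated by a power of its gradient. It follows that bounded gradient trajectories have finite length. Simon [20] extended this to infinite dimension, for analytic functionals whose Hessian is a Fredholm operator, and his theorem has become a basic tool for evolution equations. The method also covers the heavy ball with friction [15] and Hessian-driven damping [3]. Energy estimates show only that the velocity is square integrable. The Łojasiewicz method shows that it is integrable, and gives rates. Each step uses the potential.

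Many equilibrium problems have no potential, for instance those involving convection or competing agents. For the equation $\nabla f(x)+B(x)=0$, with $f$ convex and $B$ cocoercive, Adly, Attouch and Vo [1] proposed the system
$$\ddot x+\gamma\dot x+\nabla f(x+\beta_f\dot x)+B(x+\beta_b\dot x)=0 .$$
They proved weak convergence and $L^2$ estimates, and observed numerically that the damping reduces oscillations. Their estimates leave two questions open. Is the total amount of oscillation, that is, the length of the trajectory, finite? How fast does the trajectory converge?

The obstruction is rotation. A nonpotential operator can turn the trajectory around a solution so slowly that the damping has little effect. The known rates reflect this. Under an error bound with exponent $\alpha\in(0,1)$, convex gradient flows converge at the rate $t^{-\alpha/(1-\alpha)}$, whereas the rate known for monotone operators has half this exponent [10, 17, 19].

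We show that regularity removes the obstruction. The reason is a rigidity property in the spirit of Korn's inequality: the rotation of a monotone field cannot vary in space unless the field dissipates. Our main results hold in any real Hilbert space, under the parameter condition of [1].

* **Finite length (Theorem 4.1).** Replace $\nabla f$ by any maximally monotone operator. Suppose that, at the weak limit, the sum has an analytic resolvent and a Fredholm linearization. Then the trajectory converges strongly and has finite length. The same holds for a $C^\infty$ resolvent under a Hölder error bound. The operator may be unbounded.
* **Sharp rates (Theorem 4.2).** Let $f$ be proper, convex and lower semicontinuous. Suppose that, at the weak limit $p$, an error bound with exponent $\alpha$ holds and $B$ has a Taylor expansion of order $k\ge2$ with sectorial linear part. Then
$$\|x(t)-p\|=O(t^{-1/\nu}),\qquad \nu:=\max\Big\{m,\ \frac{km}{k-1}-1\Big\},\qquad m:=\frac{1-\alpha}{\alpha}. \tag{1.1}$$
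The exponent is optimal for every $(\alpha,k)$. Thus the rate of gradient systems is guaranteed exactly when $k\ge 1/\alpha$. No Fredholm or compactness hypothesis is needed here.

Section 2 gives the hypotheses and discusses earlier work. Section 3 proves well-posedness and compares the trajectories with the proximal algorithm. Section 4 contains the main theorems. Section 5 treats the inertial splitting algorithm of [1]. Section 6 proves optimality and gives an application to partial differential equations.

## 2 Problem statement and related works

### 2.1 General presentation

Let $\mathcal H$ be a real Hilbert space. We look for a zero of $A:=M+B$ by means of
$$\ddot x+\gamma\dot x+M(x+\beta_f\dot x)+B(x+\beta_b\dot x)\ni0. \tag{iDINAM}$$
The standing assumptions are:

* **(A1)** $M:\mathcal H\rightrightarrows\mathcal H$ is maximally monotone.
* **(A2)** $B:\mathcal H\to\mathcal H$ is $\lambda$-cocoercive, that is, $\langle Bx-By,x-y\rangle\ge\lambda\|Bx-By\|^2$, and $S:=A^{-1}(0)\neq\emptyset$.
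* **(A3)** $\gamma,\beta_f,\beta_b>0$, and the numbers $\delta:=\gamma\beta_f-1$ and $\kappa:=\beta_b-\beta_f$ satisfy $\delta>0$ and $\kappa^2<4\lambda\delta$.

The case $M=\nabla f$ is that of [1], and (A3) is the condition found there. The operator $A$ is maximally monotone, and we write $J=(I+A)^{-1}$. The letters $C,c$ denote positive constants that may change from line to line. They may depend on the data and on the trajectory.

A bounded linear operator $L$ is called *sectorial* if
$$|\langle L\xi,\eta\rangle|\le C\big(\langle L\xi,\xi\rangle+\langle L\eta,\eta\rangle\big)\quad\text{for all }\xi,\eta .$$
We use three local hypotheses at a point $p\in S$, where $0<\alpha<1$ and $k\ge2$ are real numbers.

* **(E$_\alpha$)** $\operatorname{dist}(x,S)\le C\|u\|^\alpha$ for all $(x,u)$ in the graph of $A$ near $(p,0)$.
* **(F)** $J$ is of class $C^\infty$ near $p$, and $I-J'(p)$ is a Fredholm operator.
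* **(T$_k$)** $M=\partial f$ with $f$ proper, convex and lower semicontinuous. There is a continuous polynomial map $P$ with $\|B(p+\xi)-P(\xi)\|\le C\|\xi\|^k$ near $0$, and $B'(p)=P'(0)$ is sectorial.

If $A$ is single-valued and smooth near $p$, then (F) says that $A'(p)$ is Fredholm. Stating it through $J$ allows unbounded operators.

**Remark 2.1** The derivative $L$ of a cocoercive map is cocoercive, and monotonicity gives $\ker L=\ker L^*$. Suppose that $L$ has closed range. Then $L$ is an automorphism of $(\ker L)^\perp$, and $\langle L\xi,\xi\rangle\ge c\operatorname{dist}(\xi,\ker L)^2$. Hence $L$ is sectorial. In finite dimension, (T$_k$) therefore holds whenever $M=\partial f$ and $B$ is of class $C^k$.

### 2.2 Related works

#### 2.2.1 Potential case

The theorems of Łojasiewicz and Simon were extended by Kurdyka [16] to o-minimal functions and by Chill [12] to an abstract Banach setting. For second-order systems, see [3, 7, 15]. For convex functions, the relations between error bounds, gradient inequalities and rates are described in [8, 9]. All these arguments rely on an energy whose gradient is comparable to the velocity.

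#### 2.2.2 Nonpotential case

Attouch and Maingé [4] proved weak convergence of the heavy ball system driven by $\nabla f+B$. Explicit and implicit Newton-like damping were added in [2] and [1] respectively.

Under a Hölder error bound, the exponent $\alpha/(2(1-\alpha))$ was obtained by Borwein, Li and Tam [10] for averaged iterations; see also Li and Mordukhovich [17]. Marcavillaca and Roldán [19] recently obtained it for the Yosida flow in Hilbert space. They also give rates for inertial systems, with faster ones in the potential case. The exponent $1/\nu$ in (1.1) is larger than $\alpha/(2(1-\alpha))=1/(2m)$ for every $k\ge2$.

Daniilidis and Drusvyatskiy [13] proved finite length for a different nongradient system, the finite-dimensional tame sweeping process. We know of no earlier infinite-dimensional theorem of Simon's type for monotone operators without a potential.

#### 2.2.3 Tools taken from elsewhere

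The passage from weak to strong convergence in Lemma 4.1 follows [19, Proposition 3.2]. Inequality (K$_k$) below is a localized form of angle-boundedness [5]. Section 4.3 uses a discrete form of Brézis's comparison between a resolvent and a semigroup. The manifold in Section 4.4 comes from the zero-derivative principle for slow manifolds [14], and takes the place of Simon's Lyapunov–Schmidt manifold. The selection of a curve of extremal configurations is inspired by [16].

## 3 Well-posedness and comparison with the proximal algorithm

### 3.1 Existence and uniqueness

Equip $\mathcal H^2$ with the Hilbert norm $\|(x,y)\|^2=\delta\|x\|^2+\|y\|^2$. For $Z=(x,y)$, put
$$w=\frac{y-x}{\beta_f},\qquad \zeta=y+\kappa w,\qquad \mathcal A(Z)=\big(-w,\ \delta w+\beta_fM(y)+\beta_fB(\zeta)\big).$$
As in [1], $x$ solves (iDINAM) if and only if $Z=(x,x+\beta_f\dot x)$ solves $\dot Z+\mathcal A(Z)\ni0$. In that case $w=\dot x$ and $\zeta=x+\beta_b\dot x$. The zeros of $\mathcal A$ are the points $(p,p)$ with $p\in S$.

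**Theorem 3.1** *If $x_0+\beta_fx_1\in\operatorname{dom}M$, then* (iDINAM) *has a unique solution with $x(0)=x_0$, $\dot x(0)=x_1$ and $Z$ Lipschitz on $[0,+\infty)$. With right derivatives, the inclusion holds at every $t$. The speed $V(t):=\|\dot Z(t)\|$ is nonincreasing.*

**Proof** Let $\Delta$ denote differences between two points $(Z,U)$ of the graph of $\mathcal A$. By (A1)–(A3),
$$\langle\Delta U,\Delta Z\rangle\ge\beta_f\big(\delta\|\Delta w\|^2-\kappa\langle\Delta B\zeta,\Delta w\rangle+\lambda\|\Delta B\zeta\|^2\big)\ge c\big(\|\Delta w\|^2+\|\Delta B\zeta\|^2\big). \tag{3.1}$$
So $\mathcal A$ is monotone. It is the sum of a maximally monotone operator and a Lipschitz map. By the contraction principle, $I+\varepsilon\mathcal A$ is onto for small $\varepsilon>0$. Thus $\mathcal A$ is maximally monotone, and [11, Theorem 3.1] applies. ∎

We call these solutions *trajectories*. Note that $V$ is comparable to $\|\dot x\|+\|\ddot x\|$. Moreover,
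$$u:=-\ddot x-\gamma\dot x+B(y)-B(\zeta)\in A(y),\qquad \|u\|\le CV. \tag{3.2}$$

### 3.2 Trajectories as pseudo-orbits

A map $T$ on a Hilbert space is *averaged* if $F:=I-T$ is $\rho$-cocoercive for some $\rho>1/2$. Equivalently,
$$\|Tx-Ty\|^2\le\|x-y\|^2-(2\rho-1)\|Fx-Fy\|^2 .$$
The resolvent $J$ is averaged, and $\operatorname{Fix}J=S$.

**Definition 3.1** *Let $T$ be averaged with $\operatorname{Fix}T\ne\emptyset$. Let $x$ be measurable and $V\ge0$ nonincreasing on $[0,+\infty)$. The pair $(x,V)$ is a* pseudo-orbit *of $T$ if, for some $K\ge1$ and all $t\ge0$:*

* (P1) $\|Fx(t)\|\le KV(t)$;
* (P2) $\|x(s)-p\|\le\|x(t)-p\|+KV(t)$ *for all $s\ge t$ and $p\in\operatorname{Fix}T$;*
* (P3) $\int_t^{\infty}e(s)^2ds\le KV(t)^2$, *where* $e(s):=\|x(s+1)-Tx(s)\|+\big(V(s)-K\|Fx(s)\|\big)_+$.

An exact orbit $x(t)=T^{\lfloor t\rfloor}x_0$, with $V=\|Fx\|$, is a pseudo-orbit. By (P3) and Fubini's theorem, for each $t$ there is $s\in[t,t+1]$ such that
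$$\sum_{j\ge0}e(s+j)^2\le KV(t)^2. \tag{3.3}$$

**Proposition 3.1** *For every trajectory of* (iDINAM), *the pair $(x(\gamma\,\cdot),V(\gamma\,\cdot))$ is a pseudo-orbit of $J$.*

**Proof** By (3.2), $y=J(y+u)$. Hence $\|x-Jx\|\le2\|x-y\|+\|u\|\le CV$, which is (P1). For $p\in S$, the function $\|Z-(p,p)\|$ is nonincreasing, and it differs from $\sqrt{1+\delta}\,\|x-p\|$ by at most $CV$. This gives (P2).

Apply (3.1) to $Z(\cdot+h)$ and $Z$, and integrate:
$$\int_t^\infty\big(\|\dot x(s+h)-\dot x(s)\|^2+\|B\zeta(s+h)-B\zeta(s)\|^2\big)ds\le Ch^2V(t)^2. \tag{3.4}$$
Write $\varphi\approx\chi$ if there are $C,t_0$ with $\|\varphi-\chi\|_{L^2(t+t_0,\infty)}\le CV(t)$ for all $t\ge 0$. This relation is preserved by time shifts and by Lipschitz maps.

Fatou's lemma in (3.4) gives $\ddot x\approx0$. By Taylor's formula, $x(\cdot+h)\approx x+h\dot x$ for each fixed real $h$. Hence $y\approx\zeta(\cdot-\kappa)$, and (3.4) gives $B(y)\approx B(\zeta)$. Therefore $u\approx-\gamma\dot x$, and
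$$x(\cdot+\beta_f)\approx y=J(y+u)\approx Jx(\cdot+\beta_f-\gamma).$$
Thus $x(\cdot+\gamma)\approx Jx$ and $\gamma\dot x\approx Jx-x$. Since $V\le C(\|\dot x\|+\|\ddot x\|)$, this proves (P3) apart from an interval $[t,t+t_0]$. On that interval the integrand is at most $CV(t)^2$. ∎

## 4 Asymptotic convergence properties of (iDINAM)

In this section $T$ is averaged, $F=I-T$, and $(x,V)$ is a pseudo-orbit of $T$. At a point $p\in\operatorname{Fix}T$, hypothesis (F) is read with $T$ in place of $J$. Hypothesis (E$_\alpha$) means that $\operatorname{dist}(y,\operatorname{Fix}T)\le C\|Fy\|^\alpha$ near $p$. For $T=J$ this agrees with Section 2, because $y\mapsto(Jy,Fy)$ parametrizes the graph of $A$.

### 4.1 Preliminary results

**Lemma 4.1** *For $p\in\operatorname{Fix}T$, $t\ge0$ and $\tau>0$,*
$$V(t+\tau)\le C\tau^{-1/2}\big(\|x(t)-p\|+V(t)\big). \tag{4.1}$$
*The function $x(t)$ converges weakly to some $p\in\operatorname{Fix}T$. If* (E$_\alpha$) *holds at this limit, the convergence is strong and, for large $t$,*
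$$\|x(t)-p\|\le2\operatorname{dist}(x(t),\operatorname{Fix}T)+KV(t)\le CV(t)^\alpha. \tag{4.2}$$

**Proof** Let $R=\|x(t)-p\|+V(t)$, which we may assume positive. For $s\ge t$, averagedness and (P2) give
$$c\|Fx(s)\|^2\le\|x(s)-p\|^2-\|x(s+1)-p\|^2+CR\,e(s).$$
Integrate over $[t+\tau,t+2\tau]$ and use (P3):
$$\tau V(t+2\tau)^2\le C\big(R^2+R\sqrt\tau\,V(t+\tau)\big).$$
So $W(\tau)=\sqrt\tau\,V(t+\tau)/R$ satisfies $W(2\tau)^2\le C(1+W(\tau))$, and $W\le1$ on $(0,1]$. Hence $W\le C$, which is (4.1).

It follows that $V(t)\to0$ and $Fx(t)\to0$. By (P2), $\|x(t)-p\|$ converges for every fixed point $p$. Demiclosedness and Opial's lemma [6] give weak convergence.

Translate the limit to $0$, and let $\ell=\lim\|x(t)\|$. Fix $\theta\in(0,1)$ so small that (E$_\alpha$) applies at every point $\theta x(t)$. By monotonicity, $\langle F(\theta x),\theta x\rangle\le\theta\langle Fx,x\rangle\to0$. Cocoercivity then gives $F(\theta x(t))\to0$. So there are fixed points $p_t$ with $p_t-\theta x(t)\to0$. Letting $s\to\infty$ in (P2) yields
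$$\ell^2+\|p_t\|^2\le\big(\|x(t)-p_t\|+KV(t)\big)^2 .$$
As $t\to\infty$ we obtain $(1+\theta^2)\ell^2\le(1-\theta)^2\ell^2$, so $\ell=0$.

Finally, (P2) gives $\|p'\|\le\|x(t)-p'\|+KV(t)$ for every fixed point $p'$. With (E$_\alpha$) and (P1), this proves (4.2). ∎

The next inequality bounds rotation by dissipation. Let $G$ be a monotone map with $G(0)=0$, and put $\phi(x)=\langle Gx,x\rangle$. We say that $G$ satisfies **(K$_k$)** at $0$ if
$$\langle Gx,y\rangle\le\frac C\theta\big(\phi(x)+\phi(y)\big)+C\theta^{k-1}r^{k+1} \tag{K$_k$}$$
for all small $r>0$, all $\|x\|,\|y\|\le r$ and all $\theta\in(0,1]$. At another zero of $G$, the property is defined by translation.

**Lemma 4.2** *Let $G$ be monotone with $G(0)=0$. Suppose that $\|G(\xi)-P(\xi)\|\le C\|\xi\|^k$ near $0$, where $P$ is a continuous polynomial map and $P'(0)$ is sectorial. Then $G$ satisfies* (K$_k$).

**Proof** **Restriction to planes.** Let the Taylor estimate hold on the ball of radius $2r_0$. We claim that
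$$|\langle Gy,x\rangle|\le C\big(\phi(x)+\phi(y)+r^{k+1}\big)\qquad(\|x\|,\|y\|\le r\le r_0). \tag{4.3}$$
Otherwise there are $x_i,y_i,r_i$ for which the ratio of the left side to the bracket tends to infinity. On $Q=[-1,1]^2$ define the planar fields
$$\pi_i(s,t)=\big(\langle P(sx_i+ty_i),x_i\rangle,\ \langle P(sx_i+ty_i),y_i\rangle\big).$$
These are polynomials of bounded degree. Each is within $Cr_i^{k+1}$ of the monotone field obtained by putting $G$ in place of $P$. So $\mu_i=\max_Q|\pi_i|$ satisfies $(\phi(x_i)+\phi(y_i)+r_i^{k+1})/\mu_i\to0$.

A subsequence of $\pi_i/\mu_i$ converges to a nonzero polynomial field $\pi=(\pi^1,\pi^2)$. It is monotone on $Q$, with $\pi(0)=0$ and $\pi^1(1,0)=\pi^2(0,1)=0$.

The polynomial $\pi^1(\cdot,0)$ is nondecreasing on $[0,1]$ and vanishes at both ends, so it is zero. Likewise $\pi^2(0,\cdot)=0$. Thus the diagonal of $\pi'(0)$ vanishes. Sectoriality bounds the other two entries by the diagonal ones, so $\pi'(0)=0$.

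Monotonicity between $(s,0)$ and $(0,t)$ now reads
$$s\,\pi^1(0,t)+t\,\pi^2(s,0)\le0 .$$
Divide by $|t|$ and let $t\to0^\pm$. This gives $\pi^2(\cdot,0)=0$, and symmetrically $\pi^1(0,\cdot)=0$. So $\pi$ vanishes at the four points $z'=(\pm1,0),(0,\pm1)$. If $z$ is interior to their convex hull, the four inequalities $\langle\pi(z),z-z'\rangle\ge0$ force $\pi(z)=0$. Hence $\pi=0$, a contradiction.

**Change of scale.** Monotonicity gives $\phi(\theta x)\le\theta\phi(x)$. Applied to $x$ and $\theta y$, it also gives
$$\theta\langle Gx,y\rangle\le\phi(x)+\phi(\theta y)-\theta^{-1}\langle G(\theta y),\theta x\rangle .$$
By (4.3) at radius $\theta r$, the right side is at most $C(\phi(x)+\phi(y)+\theta^kr^{k+1})$. ∎

**Lemma 4.3** *If* (T$_k$) *holds at $p$, then $F=I-J$ satisfies* (K$_k$) *at $p$.*

**Proof** Take $p=0$. After adding a linear function to $f$ and subtracting the corresponding constant from $B$, we have $B(0)=0$ and $0\in\partial f(0)$. For $\xi\in\partial f(x')$ and $\eta\in\partial f(y')$,
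$$\langle\xi,y'\rangle\le\langle\xi,x'\rangle+f(y')-f(x')\le\langle\xi,x'\rangle+f(y')-f(0)\le\langle\xi,x'\rangle+\langle\eta,y'\rangle. \tag{4.4}$$
Let $x'=Jx$ and $y'=Jy$, and write $Fx=\xi+Bx'$ and $Fy=\eta+By'$. Then
$$\langle Fx,y\rangle=\langle\xi,y'\rangle+\langle Bx',y'\rangle+\langle Fx,Fy\rangle .$$
When $y=x$, all three terms are nonnegative. In general we bound them by (4.4), by Lemma 4.2 for $B$, and by Young's inequality. Since $\|x'\|\le\|x\|$ and $\|y'\|\le\|y\|$, this gives (K$_k$). ∎

### 4.2 Main results

By Proposition 3.1 and Lemma 4.1, every trajectory converges weakly to a point of $S$.

**Theorem 4.1** *Assume* (A1)–(A3). *Let $x$ be a trajectory of* (iDINAM), *and suppose that* (F) *holds at its weak limit $p$.*

(i) *If $J$ is analytic near $p$, then* (E$_\alpha$) *holds at $p$ for some $\alpha\in(0,1)$.*

(ii) *If* (E$_\alpha$) *holds at $p$, then $\|x(t)-p\|=O(t^{-\alpha/(1-\alpha)})$ and, for every $\varepsilon>0$,*
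$$\|\dot x(t)\|+\|\ddot x(t)\|+\operatorname{dist}\big(0,A(x(t)+\beta_f\dot x(t))\big)=O\big(t^{-\frac1{1-\alpha}+\varepsilon}\big).$$

*In both cases $x(t)\to p$ strongly and $\int_0^\infty(\|\dot x\|+\|\ddot x\|)\,dt<+\infty$.*

**Theorem 4.2** *Assume* (A1)–(A3). *Let $x$ be a trajectory of* (iDINAM), *and suppose that* (E$_\alpha$) *and* (T$_k$) *hold at its weak limit $p$. Then $\|x(t)-p\|=O(t^{-1/\nu})$, with $\nu$ given by* (1.1).

*For every $\alpha\in(0,1)$, every $k\ge2$ and all parameters satisfying* (A3), *there is an example in $\mathbb R^2$ satisfying these hypotheses with $\limsup_{t\to\infty}t^{1/\nu}\|x(t)-p\|>0$.*

Both theorems come from statements about pseudo-orbits. These statements apply in particular to the iterates of any averaged map.

**Proposition 4.1** *If* (E$_\alpha$) *holds and $F$ satisfies* (K$_k$) *at the weak limit $p$ of a pseudo-orbit, then $\|x(t)-p\|=O(t^{-1/\nu})$.*

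**Proposition 4.2** *Let* (F) *hold at $p\in\operatorname{Fix}T$.*

(i) *If $T$ is analytic near $p$, then* (E$_\alpha$) *holds at $p$ for some $\alpha\in(0,1)$.*

(ii) *If* (E$_\alpha$) *holds at $p$, every pseudo-orbit with weak limit $p$ satisfies $\|x(t)-p\|=O(t^{-\alpha/(1-\alpha)})$ and $V(t)=O(t^{-1/(1-\alpha)+\varepsilon})$ for all $\varepsilon>0$.*

Theorem 4.1 follows from Propositions 3.1 and 4.2 and from (3.2). The estimate in Theorem 4.2 follows from Propositions 3.1 and 4.1 and Lemma 4.3. Optimality is proved in Example 6.1.

### 4.3 Proof of Proposition 4.1

Take $p=0$ and $\phi(y)=\langle Fy,y\rangle$.

**Exact orbits.** Let $\|y_0\|\le r$ with $r$ small, and put $y_j=T^jy_0$. Cocoercivity gives $\|y_j\|^2-\|y_{j+1}\|^2\ge(2-1/\rho)\phi(y_j)$, so $\sum_j\phi(y_j)\le Cr^2$. It also gives
$$\|y_{j+1}-y_i\|^2-\|y_j-y_i\|^2\le2\langle Fy_j,y_i\rangle .$$
Fix integers $n,N\ge1$ and put $d_i=\max_{i\le j\le i+n}\|y_j-y_i\|$. By (K$_k$),
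$$d_i^2\le\frac C\theta\sum_{j=i}^{i+n-1}\big(\phi(y_j)+\phi(y_i)\big)+Cn\theta^{k-1}r^{k+1}.$$
Averaging over $0\le i<N$, we find an index $i<N$ with
$$d_i^2\le Cr^2\Big(\frac n{\theta N}+n(\theta r)^{k-1}\Big).$$

Let $z$ solve $z+nFz=y_i$, and let $d=\|y_i-z\|$. Then $\|z\|\le r$ and $d\le r$. Since $\|y_{j+1}-Tz\|\le\|y_j-z\|$, for $i\le j<i+n$ we have
$$\|y_j-z\|^2-\|y_{j+1}-z\|^2\ge2\langle Fz,y_{j+1}-z\rangle\ge\frac{2d}{n}(d-d_i).$$
Summing gives $d^2\ge2d(d-d_i)$, so $d\le2d_i$. Now apply (E$_\alpha$) at $z$. The distance from $y_j$ to $\operatorname{Fix}T$ is nonincreasing, so
$$\operatorname{dist}(y_N,\operatorname{Fix}T)\le Cr\Big(\frac n{\theta N}+n(\theta r)^{k-1}\Big)^{1/2}+C\Big(\frac rn\Big)^\alpha .$$

We have $(1+m)\alpha=1$, $\nu\ge m$ and $(\nu-m+1)(k-1)\ge m$. Given $\varepsilon>0$, choose successively $n=\lceil C_1r^{-m}\rceil$ with $C_1$ large, $\theta=c_1r^{\nu-m}$ with $c_1$ small, and $C_\varepsilon$ large. We obtain
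$$\operatorname{dist}(T^Ny_0,\operatorname{Fix}T)\le\varepsilon r\qquad\text{for }N\ge C_\varepsilon r^{-\nu}. \tag{4.5}$$

**Pseudo-orbits.** By Lemma 4.1, $R(t):=\|x(t)\|+V(t)\to0$. Suppose that $R(t)\le r$ with $r$ small. By (P2), $\|x(s)\|\le Kr$ for $s\ge t$. Put $N=\lceil C_\varepsilon r^{-\nu}\rceil$ and $t'=t+\Lambda N$, where $\Lambda$ is a large constant. By (4.1), $V(t')\le Cr/\sqrt{\Lambda N}$.

Choose $s\in[t',t'+1]$ as in (3.3). Since $T$ is nonexpansive,
$$\|x(s+N)-T^Nx(s)\|\le\sqrt{KN}\,V(t')\le Cr/\sqrt\Lambda .$$
Together with (4.5) and (4.2), this gives $R(s+N)\le C(\varepsilon+\Lambda^{-1/2})r\le r/2$ for suitable fixed $\varepsilon$ and $\Lambda$. So the bound on $R$ passes from $r$ to $r/2$ within time $Cr^{-\nu}$. Iterating, and using (P2) at intermediate times, we get $R(t)=O(t^{-1/\nu})$. ∎

### 4.4 Proof of Proposition 4.2

**A finite-dimensional manifold.** Take $p=0$. Let $L=F'(0)$ and $\mathcal N=\ker L$, and let $\Pi$ be the orthogonal projection onto $\mathcal N$. The map
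$$y\mapsto\Pi y+(I-\Pi)(Fy-FTy)$$
has derivative $\Pi+L^2$ at $0$, which is invertible by Remark 2.1. Let $\psi$ be the restriction to $\mathcal N$ of its local inverse. The inverse is Lipschitz, so for $y$ near $0$,
$$\|y-\psi(\Pi y)\|\le C\|Fy-FTy\|\le C\|Fy\|. \tag{4.6}$$

**Proof of (i).** The function $\sigma\mapsto\|F\psi(\sigma)\|^2$ is analytic near $0$ in the finite-dimensional space $\mathcal N$. By Łojasiewicz's inequality [18], the distance from $\sigma$ to its zero set is at most $C\|F\psi(\sigma)\|^\alpha$ near $0$, for some $\alpha\in(0,1)$. The Lipschitz map $\psi$ sends this zero set into $\operatorname{Fix}T$. With (4.6), this gives (E$_\alpha$).

**Plan for (ii).** By Remark 2.1 and Lemma 4.2, $F$ satisfies (K$_k$) for every $k$. So Proposition 4.1 gives the estimate of $\|x(t)\|$.

We may assume that $V>0$ everywhere. Fix $b_0\in(1-\alpha,1)$. We shall prove that
$$V\big(t+V(t)^{-b_0}\big)\le V(t)/2\qquad\text{for all large }t. \tag{4.7}$$
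Summing the halving times then gives $V(t)=O(t^{-1/b_0})$, as required.

Suppose that (4.7) fails along a sequence $t\to\infty$, and write $v=V(t)\to0$. We will find, along the pseudo-orbit, triangles with large circulation and small dissipation. We will then place such triangles in a continuous family, and contradict monotonicity by comparing two neighboring members.

Fix rational numbers $a\in(0,\alpha)$ and $b$ with $1-a<b<b_0$. Let $z(\sigma)=(X(\sigma),U(\sigma))$ be a Taylor polynomial of $(\psi,F\circ\psi)$ at $0$, of order at least $4/a$. Since $\dim\mathcal N<\infty$, the maps $X$ and $U$ take values in a finite-dimensional subspace. Consider the quadratic form $q(x,u)=\langle u,x\rangle$. For $\|\sigma\|,\|\sigma'\|\le(2v)^a$ the Taylor error is $O(v^4)$, so monotonicity of $F$ gives
$$q\big(z(\sigma)-z(\sigma')\big)\ge-Cv^4. \tag{4.8}$$

**Projection of the pseudo-orbit.** Let $\tau$ be a power of $2$ between $v^{-b_0}/8$ and $v^{-b_0}/4$. Take $s$ as in (3.3). For $0\le j\le3\tau$, put $y_j=x(s+j)$ and $u_j=Fy_j$. Below, $\|\cdot\|_2$ is the $\ell^2$ norm over the indices for which an expression is defined.

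The errors $\epsilon_j=y_{j+1}-Ty_j$ satisfy $\|\epsilon\|_2\le Cv$. Also $\|u_j\|\le Kv$ by (P1), and $\|y_j\|\le Cv^\alpha$ by (4.2). Since $y_{j+1}-y_j=\epsilon_j-u_j$, cocoercivity gives
$$\big(\rho-\tfrac12\big)\|u_{j+1}-u_j\|^2\le\tfrac12\big(\|u_j\|^2-\|u_{j+1}\|^2\big)+\langle u_{j+1}-u_j,\epsilon_j\rangle .$$
Summing, we get $\|u_{j+1}-u_j\|_2\le Cv$, and therefore $\|Fy_j-FTy_j\|_2\le Cv$.

Let $z_j=(X_j,U_j)=z(\Pi y_j)$. By (4.6) and $\tau\le1/v$,
$$\|X_j-y_j\|_2+\|U_j-u_j\|_2\le Cv .$$
Put $D_j=X_j-X_{j+1}$ and $E_j=U_j-D_j$. Then
$$\|E_j\|_2+\|D_{j+1}-D_j\|_2\le Cv,\qquad \|U_j\|+\|D_j\|\le Cv,\qquad\|X_j\|\le Cv^\alpha. \tag{4.9}$$
Since (4.7) fails, $K\|u_j\|\ge v/2-e(s+j)$. Write $\mathbb E$ for the average over $0\le j<\tau$. For small $v$ we obtain
$$\mathbb E\|D_j\|^2\ge cv^2. \tag{4.10}$$

**Dissipation.** For $1\le l\le\tau$, put $Y_j=X_{j+l}-X_j$ and
$$\Sigma^l_j=X_j-2X_{j+l}+X_{j+2l}=\sum_{i=0}^{l-1}(D_{j+i}-D_{j+i+l}).$$
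By (4.9), we have $\|Y_j\|\le Clv$, $\|D_{j+l}-D_j\|_2\le Clv$ and $\|\Sigma^l_j\|_2\le Cl^2v$. Moreover,
$$q(z_{j+l}-z_j)=\tfrac12\big(\|Y_j\|^2-\|Y_{j+1}\|^2+\|D_{j+l}-D_j\|^2\big)+\langle E_{j+l}-E_j,Y_j\rangle .$$
Sum over $0\le j<2\tau$. After summation by parts, the last term gives $-\sum_{j=l}^{2\tau-1}\langle E_j,\Sigma^l_{j-l}\rangle$ and $2l$ boundary terms, each at most $Clv^2$. Using (4.8) for the negative parts, we conclude that
$$\sum_{j=0}^{2\tau-1}|q(z_{j+l}-z_j)|\le Cl^2v^2. \tag{4.11}$$

**A rotating triangle.** Let $\ell=\log(1/v)$. We have
$$D_j=\frac{X_j-X_{j+\tau}}\tau+\sum_{h=1,2,4,\dots,\tau/2}\frac{\Sigma_j^h}{2h}.$$
The first term is $O(v^{\alpha+b_0})=o(v)$. By (4.10), some $h$ in this sum satisfies $\mathbb E\|\Sigma_j^h\|^2\ge ch^2v^2/\ell^2$. This average is at most $Ch^4v^2/\tau$, and also at most $Cv^{2\alpha}$. Hence, for small $v$,
$$v^{-b/2}\le h\le v^{a-1}. \tag{4.12}$$

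Replacing $D$ by $U$ in the formula for $\Sigma_j^h$ makes an error $O(\sqrt h\,v)$. Since $\|\Sigma^h_j\|\le Chv$ and $\sqrt h/\ell^2\to\infty$,
$$\frac1h\sum_{i=0}^{h-1}\mathbb E\,\langle U_{j+i}-U_{j+i+h},\Sigma_j^h\rangle\ge c\,hv^2/\ell^2 .$$
Now $\Sigma^h_j$ is the combination, with coefficients $1,-2,1$, of the three vectors $X_{j+i'h}-X_{j+i}$, $i'=0,1,2$. So there are integers $l_0,l_1,l_2\in[0,2h]$ with
$$\mathbb E\,\big|\langle U_{j+l_1}-U_{j+l_0},\,X_{j+l_2}-X_{j+l_0}\rangle\big|\ge c\,hv^2/\ell^2. \tag{4.13}$$

For a triangle with vertices $z^i=(X^i,U^i)$, $i=0,1,2$, put $\xi_i=X^i-X^0$ and $\eta_i=U^i-U^0$. Define its circulation and its dissipation by
$$[\eta,\xi]=\langle\eta_1,\xi_2\rangle-\langle\eta_2,\xi_1\rangle,\qquad \mathcal D=\sum_{i<i'}|q(z^i-z^{i'})| .$$
Consider the triangles $z^i=z_{j+l_i}$. Each term in (4.13) is at most $Chv^2$. So a proportion at least $c/\ell^2$ of these triangles satisfy $|\langle\eta_1,\xi_2\rangle|\ge chv^2/\ell^2$. By (4.11), one of them also satisfies $\mathcal D\le C\ell^2h^2v^2/\tau$. For this triangle, a fixed constant $C_0$ and small $v$,
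$$\mathcal D\le h^2v^{2+b},\qquad\|U^i\|\le C_0v,\qquad\|\xi_i\|\le C_0hv. \tag{4.14}$$
By polarization and (4.12),
$$|\langle\eta_1,\xi_2\rangle+\langle\eta_2,\xi_1\rangle|\le\mathcal D\le hv^2\,v^{a+b-1}.$$
Since $a+b>1$, it follows that
$$|[\eta,\xi]|\ge c\,hv^2/\ell^2. \tag{4.15}$$

**A curve of triangles.** We use two standard facts [21]. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of one variable has a convergent Puiseux expansion at $0^+$.

For each small $v>0$, consider all $(h,\sigma_0,\sigma_1,\sigma_2)\in\mathbb R\times\mathcal N^3$ such that $\|\sigma_i\|\le v^a$, $h$ satisfies (4.12), and the triangle $z^i=z(\sigma_i)$ satisfies (4.14). This set is compact. Let $\omega(v)$ be the maximum of $|[\eta,\xi]|/(hv^2)$ over it, or $0$ if it is empty.

The function $\omega$ is bounded and semialgebraic. By (4.15), $\omega(v)\ge c/\log^2(1/v)$ along a sequence tending to $0$. Its Puiseux expansion therefore has a positive constant term.

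Select a maximizer semialgebraically in $v$. Put $\hat\eta=\eta/v$ and $\hat\xi=\xi/(hv)$, and let $\bar z=(\bar X,\bar U)$ be the barycenter of the triangle. The functions $\hat\eta$, $\hat\xi$, $\bar U/v$ and $\bar X/v^a$ are bounded. Together with (4.12), the Puiseux expansions give, for some $e_0\ge b/2$,
$$\frac{vh'}h\to-e_0,\qquad v\hat\eta'\to0,\qquad v\hat\xi'\to0,\qquad\bar U'=O(1),\qquad\bar X'=O(v^{a-1}). \tag{4.16}$$

**Comparison of two triangles.** Fix $\Lambda\ge1$ and put $\Delta=\Lambda hv^b$. By (4.12), $\Delta\to0$. Mark with a star the objects at the parameter $v^*=(1+\Delta)v$, and put $q_{ii'}=q(z^i-z^{*i'})$. Expanding the quadratic form gives the two identities
$$[\eta,\xi^*]-[\eta^*,\xi]=q_{10}+q_{02}+q_{21}-q_{01}-q_{20}-q_{12},$$
$$\sum_{i,i'}q_{ii'}=9q(\bar z-\bar z^*)+\sum_{i<i'}\big(q(z^i-z^{i'})+q(z^{*i}-z^{*i'})\big).$$
By (4.8), $\sum|q_{ii'}|\le\sum q_{ii'}+Cv^4$. Hence (4.14) and (4.16) yield
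$$\big|[\eta,\xi^*]-[\eta^*,\xi]\big|\le C\big(\Delta^2v^{1+a}+h^2v^{2+b}\big).$$
On the other hand, by (4.16),
$$[\eta,\xi^*]-[\eta^*,\xi]=vv^*\big(h^*[\hat\eta,\hat\xi^*]-h[\hat\eta^*,\hat\xi]\big)=-v^2h\Delta\,\big(e_0[\hat\eta,\hat\xi]+o(1)\big),$$
and $|[\hat\eta,\hat\xi]|=\omega(v)$ has a positive limit. Dividing by $v^2h\Delta$, we find for small $v$ that
$$c\le C\big(\Lambda v^{a+b-1}+\Lambda^{-1}\big),$$
with $c$ and $C$ independent of $\Lambda$. Letting $v\to0$ and then $\Lambda\to\infty$ gives a contradiction. This proves (4.7). ∎

### 4.5 The first-order flow

Simon's theorem is most often used for parabolic equations, so we also treat the flow without inertia. Here $M$ itself must not sustain rotations. We assume that, for any three points $(x_i,u_i)$ of its graph,
$$|\langle u_1-u_0,x_2-x_0\rangle|\le C\sum_{i<j}\langle u_i-u_j,x_i-x_j\rangle. \tag{4.17}$$
Convex subdifferentials satisfy (4.17), by the three-point identity for Bregman distances. So do linear operators obeying the sector inequality on their domain, and sums of operators of these two kinds.

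**Theorem 4.3** *Assume* (A1), (A2) *and* (4.17). *Let $\dot x+A(x)\ni0$ with $x(0)\in\operatorname{dom}M$. Then $(x,\|\dot x\|)$ is a pseudo-orbit of $J$. Consequently, under the local hypotheses of Theorem 4.1 or 4.2, the corresponding upper estimates hold for $\|x(t)-p\|$ and $\|\dot x(t)\|$.*

**Proof** Let $u=-\dot x\in A(x)$, using right derivatives, and $V=\|u\|$. The monotonicity of $V$ and properties (P1) and (P2) are classical [11]. Comparing $x$ with its translate gives
$$\int_t^\infty\langle u(s+h)-u(s),x(s+h)-x(s)\rangle\,ds\le\tfrac12h^2V(t)^2 .$$
For $0<h\le1$, let $\Sigma_h(s)=x(s)-2x(s+h)+x(s+2h)$. Then
$$\|\Sigma_h(s)\|^2=\int_0^h\langle u(s+\sigma)-u(s+\sigma+h),\Sigma_h(s)\rangle\,d\sigma .$$
Bound the contribution of $M$ by (4.17), and that of $B$ by Young's inequality and cocoercivity. Integrating in $s$ gives $\int_t^\infty\|\Sigma_h\|^2\le Ch^3V(t)^2$.

The means $u_h=(x-x(\cdot+h))/h$ satisfy $u_h-u_{2h}=\Sigma_h/(2h)$. Summing over dyadic $h$ shows that $u-u_1$ has norm at most $CV(t)$ in $L^2(t,\infty)$. The same holds for $u(\cdot+1)-u_1$, because $u_1-u_1(\cdot+1)=\Sigma_1$. Finally, $x=J(x+u)$ gives
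$$\|x(s+1)-Jx(s)\|\le\|u(s+1)-u_1(s)\|,$$
and (P3) follows. ∎

## 5 An inertial proximal algorithm

Let $M=\nabla f$, where $f$ is convex and $\nabla f$ is $L_f$-Lipschitz. With step $h>0$, the algorithm (iDINAAM-split) of [1] is
$$\frac{x_{j+1}-2x_j+x_{j-1}}{h^2}+\frac\gamma h(x_{j+1}-x_j)+\nabla f(y_j)+B(\zeta_j)=0,$$
where
$$y_j=x_j+\tfrac{\beta_f}h(x_j-x_{j-1}),\qquad \zeta_j=x_{j+1}+\tfrac{\beta_b}h(x_{j+1}-x_j).$$

**Theorem 5.1** *Assume* (A2), (A3) *and $0<h<2/(L_f\beta_f)$. Let $p$ be the weak limit of $(x_j)$.*

(i) *If* (E$_\alpha$) *and* (T$_k$) *hold at $p$, then $\|x_j-p\|=O(j^{-1/\nu})$.*

(ii) *Suppose that $\nabla f$ and $B$ are $C^\infty$ near $p$, that $\nabla^2f(p)+B'(p)$ is Fredholm, and that* (E$_\alpha$) *holds at $p$. Then $\|x_j-p\|=O(j^{-\alpha/(1-\alpha)})$ and, for every $\varepsilon>0$,*
$$\|x_{j+1}-x_j\|+\|\nabla f(x_j)+B(x_j)\|=O\big(j^{-\frac1{1-\alpha}+\varepsilon}\big).$$
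*In particular, $\sum_j\|x_{j+1}-x_j\|<+\infty$. If $\nabla f$ and $B$ are analytic near $p$, the Fredholm hypothesis implies* (E$_\alpha$) *for some $\alpha$.*

**Proof** **The iteration is averaged.** On $\mathcal H^2$, with the norm of Section 3, let $T$ map $Z=(x_j,y_j)$ to $(x_{j+1},y_{j+1})$. It is defined through a resolvent of $B$ and is as regular as $\nabla f$ and $B$. Dropping the index, write $TZ=(x^+,y^+)$. The increments $d=x^+-x$ and $g=y^+-y$ satisfy
$$g=-\delta d-h\beta_f(\nabla f(y)+B\zeta),\qquad y^+=x^++\tfrac{\beta_f}hd=\zeta-\tfrac\kappa hd. \tag{5.1}$$
For differences between two initial points, this gives
$$\|\Delta TZ\|^2-\|\Delta Z\|^2=-\delta\|\Delta d\|^2-\|\Delta g\|^2-\tfrac{2\delta\beta_f}h\|\Delta d\|^2-2h\beta_f\langle\Delta\nabla f+\Delta B,\Delta y^+\rangle .$$
Since $\nabla f$ is $1/L_f$-cocoercive [5], we have $\langle\Delta\nabla f,\Delta y^+\rangle\ge-\frac{L_f}4\|\Delta g\|^2$. By (A2) and (A3), we have $\langle\Delta B,\Delta y^+\rangle\ge-\frac\delta{h^2}\|\Delta d\|^2$. Therefore
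$$\|\Delta TZ\|^2\le\|\Delta Z\|^2-\delta\|\Delta d\|^2-\big(1-\tfrac12hL_f\beta_f\big)\|\Delta g\|^2 .$$
As $FZ=-(d,g)$, the map $T$ is averaged.

**Transfer of the hypotheses.** By (5.1),
$$\|y-x\|+\|y-\zeta\|+\|A(y)\|\le C\|FZ\|. \tag{5.2}$$
So the fixed points of $T$ are the pairs $(p',p')$ with $p'\in S$, and (E$_\alpha$) passes from $A$ to $T$.

For (i), normalize $p=0$ and $\nabla f(0)=B(0)=0$. By (5.1) and (5.2),
$$\langle FZ,Z'\rangle=h\beta_f\big(\langle\nabla f(y),y'\rangle+\langle B\zeta,\zeta'\rangle\big)+O\big((\|FZ\|+\|B\zeta\|)\|FZ'\|\big).$$
Take $Z'=Z$ and use the cocoercivity of $F$ and $B$. This gives
$$\langle\nabla f(y),y\rangle+\langle B\zeta,\zeta\rangle+\|FZ\|^2\le C\langle FZ,Z\rangle .$$
Then (4.4) and Lemma 4.2 show that $F$ satisfies (K$_k$), and Proposition 4.1 applies.

For (ii), let $L=F'(p,p)$. Linearizing (5.2) gives $\|y-x\|+\|A'(p)y\|\le C\|L(x,y)\|$. So $L$ has finite-dimensional kernel and closed range. By Remark 2.1 it is Fredholm, and Proposition 4.2 applies. The last assertion is Proposition 4.2(i) for $J$. ∎

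## 6 Illustrations

**Example 6.1 (Optimality in Theorem 4.2)** Identify $\mathbb R^2$ with $\mathbb C$. We first construct data satisfying (E$_\alpha$) and (T$_k$), with $S=\{0\}$, in which only one of $\nabla f$ and $B$ is nonzero. Call that operator $G$. It will satisfy $G(z)=o(|z|)$ and, for a sequence $r_j\to0$,
$$|G(z)|\le Cr_j^{m+1},\qquad\langle G(z),z\rangle\le Cr_j^{\nu+2}\qquad(|z|\le r_j). \tag{6.1}$$
If $k\ge1/\alpha$, then $\nu=m$, and we take $f(z)=|z|^{m+2}/(m+2)$ and $B=0$.

Now let $k<1/\alpha$, that is, $k-1<m$. Define
$$H_0(z)=\min\{1,(2|z|-1)_+\}\,iz+\min\{3,(4|z|-1)_+\}\,\frac z{|z|},\qquad H_0(0)=0 .$$
The symmetric part of the derivative of the first term vanishes outside the annulus $\frac12<|z|<1$, and is at least $-I$ inside it. The second term is a convex gradient whose derivative is at least $2I$ on that annulus. So $H_0$ is monotone and Lipschitz, and it vanishes for $|z|\le\frac14$.

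Let $s_{j+1}=s_j^{m/(k-1)}$, with $s_0$ so small that $s_{j+1}\le s_j/2$. Put
$$H(z)=\sum_{j\ge1}s_j^kH_0(z/s_j).$$
This field is monotone and Lipschitz, and has three further properties.

* Only terms with $s_j<4|z|$ contribute, so $|H(z)|\le C|z|^k$.
* For $s_{j+1}\le|z|\le s_j$, the tangential component of $H(z)$ is at least $s_{j+1}^{k-1}|z|\ge|z|^{1/\alpha}$. It is positive for all $z\ne0$.
* For $|z|\le r_j:=s_j/4$, we have $|H(z)|\le Cr_js_{j+1}^{k-1}$ and $\langle H(z),z\rangle\le Cr_js_{j+1}^k$. These are the bounds (6.1).

Take $f=0$ and $B=\lambda^{-1}(I-(I+H)^{-1})$, which is $\lambda$-cocoercive. If $z=z'+H(z')$, then $|z'|\le|z|\le C|z'|$ and
$$\lambda B(z)=H(z'),\qquad\lambda\langle B(z),z\rangle=\langle H(z'),z'\rangle+|H(z')|^2 .$$
Since $\nu\le2m$, the operator $B$ satisfies (6.1). It also satisfies (E$_\alpha$), and (T$_k$) with $P=0$.

In both cases the equation is $\ddot x+\gamma\dot x+G(x+\beta\dot x)=0$, with $\beta=\beta_f$ or $\beta=\beta_b$. Start at rest from a small $x_0\ne0$. The trajectory stays small and tends to $0$. Put $\xi=x+\dot x/\gamma$, so that $\gamma\dot\xi=-G(x+\beta\dot x)$.

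Fix $\varepsilon>0$ so small that $|\dot x|\le\varepsilon|\xi|$ implies $|x+\beta\dot x|\le2|\xi|$ and $|x|\ge|\xi|/2$. Because $G(z)=o(|z|)$, the inequality $|\dot x|\le\varepsilon|\xi|$ persists when $x_0$ is small enough, and $\xi$ never vanishes.

For large $j$, let $t_j$ be the last time at which $|\xi|=r_j/2$. For $t\ge t_j$, the equation and (6.1) give
$$|\dot x(t)|\le Cr_je^{-\gamma(t-t_j)}+Cr_j^{m+1},\qquad\frac d{dt}|\xi|^2\ge-Cr_j^{\nu+2}-Cr_j^{m+1}|\dot x| .$$
Hence
$$|\xi(t)|^2\ge\tfrac14r_j^2-Cr_j^{m+2}-C(t-t_j)r_j^{\nu+2}.$$
At $t=t_j+cr_j^{-\nu}$, with $c$ small, we still have $|x(t)|\ge r_j/8$. So $\limsup t^{1/\nu}|x(t)|>0$, which completes the proof of Theorem 4.2.

**Example 6.2 (Convection, diffusion and reaction)** Let $d\le3$ and $\mathcal H=L^2(\mathbb T^d;\mathbb R^n)$. Let $\mathbf b$ be a smooth divergence-free vector field, and let $W:\mathbb R^n\to\mathbb R$ be convex and analytic. Let $g:\mathbb T^d\times\mathbb R^n\to\mathbb R^n$ be analytic, and $\lambda$-cocoercive in its second variable. It need not be a gradient. Set
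$$Mu=-\Delta u+\mathbf b\cdot\nabla u+\nabla W(u)\quad(u\in H^2),\qquad Bu=g(\cdot,u),$$
and assume that $M+B$ has a zero.

The operator $M$ is monotone. Testing $u+Mu=\varphi$ with $u$ and with $-\Delta u$ gives an $H^2$ bound, and the Fourier–Galerkin method then gives a solution. So $M$ is maximally monotone. It satisfies (4.17), because Poincaré's inequality gives $|\langle\mathbf b\cdot\nabla u,u'\rangle|\le C\|\nabla u\|\|\nabla u'\|$.

Since $H^2\subset C^0$, the map $A:H^2\to L^2$ is analytic. At any zero $p$, the operator $I+A'(p)$ is a compact perturbation of $I-\Delta$. It is injective by monotonicity, hence an isomorphism. By the inverse function theorem, $J$ is analytic near $p$ with values in $H^2$. So $J'(p)$ is compact on $L^2$, and (F) holds.

Theorem 4.3 now applies to the parabolic system
$$\partial_tu-\Delta u+\mathbf b\cdot\nabla u+\nabla W(u)+g(\cdot,u)=0,\qquad u(0)\in H^2 .$$
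Under (A3), Theorem 4.1 applies to the corresponding strongly damped wave system (iDINAM). For both systems, every trajectory converges in $L^2$ to a stationary solution, with $\|\partial_tu(t)\|_{L^2}=O(t^{-1-\eta})$ for some $\eta>0$. The stationary solution may be degenerate, and it need not be isolated.
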